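# Transfer Learning from Black-Box Representations: Distance Correlation Determines the Target Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based transfer learning rests on the premise that a source representation helps whenever it is dependent on the sufficient representation of the target. We determine how much it helps when the target is a Gaussian multi-index model in dimension $d$ with an unknown link. The source is an arbitrary nonlinear black box, and no model is assumed for the tasks that produced it. Without a source, efficient estimation takes about $d^{k/2}$ observations, where $k\ge 2$ is the generative leap exponent. We prove that if the source has squared distance correlation at least $\rho$ with the target indices, then $d\,\max(\rho,d^{-1/2})^{-(k-2)}$ observations suffice in polynomial time, up to logarithmic factors. A statistical query lower bound matches this for every link. We also obtain the matching formula for several sources that each cover part of the target. The main tool is a new inequality: every nonlinear representation of a Gaussian vector is dominated by one explicit linear representation, simultaneously for all single-index tasks.

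## 1 Introduction

Transfer learning aims to reduce the number of labeled observations needed for a target task. In practice the transferred object is often a fitted representation, trained on tasks whose responses and models differ from those of the target. A theory for this setting should say which relation between the representation and the target makes transfer useful, and how many observations it saves.

Ge, Zhou and Huang (2025) propose such a relation in their TESR framework. They learn a source representation $R_c$ using distance covariance and augment it until it is sufficient for the target. They argue that this is easier than estimating the target representation $R_0$ directly whenever $R_c$ and $R_0$ are dependent. Their risk bound, however, shows a gain only if the augmentation is assumed to be smoother or of lower dimension than $R_0$. Whether dependence itself produces a gain is left open.

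Gaussian multi-index models give this question a precise baseline. Damian et al. (2024) and Damian, Lee and Bruna (2025) show that polynomial-time estimation is possible with $d^{\max(1,k/2)}$ observations, and they give matching low-degree lower bounds. The closest transfer result is due to Jones-McCormick, Jagannath and Sen (2025), building on Ben Arous, Gheissari and Jagannath (2021). For one index and a known link, stochastic gradient descent started from a vector with squared correlation $\rho$ succeeds with about $d\rho^{-(k'-2)}$ observations, where $k'\ge k$ is the information exponent. Troiani et al. (2024) study message passing with side information of constant strength. In these works the side information is a noisy copy of the target parameter.

In this paper the side information is an arbitrary function, related to the target only through dependence. We prove three results.

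1. Every nonlinear representation is dominated by a linear one (Theorem 1), and an adequate version of the latter can be computed without labels.
2. An explicit index $\sigma$, built from the distance correlations, gives a sample size $d/\sigma$ that suffices up to logarithms (Theorem 2). The algorithm knows neither the link nor which sources are useful.
3. For every link, this sample size is optimal up to logarithms in the statistical query model (Theorem 3).

Section 2 presents the framework, Section 3 the estimator and Section 4 the guarantees. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Method

### 2.1 Sufficient representation of the target

We observe $n$ independent copies of $(X,Y)$, where $Y$ is a random vector and
$$X\sim N(0,I_d),\qquad Y\perp\!\!\!\perp X\mid Z,\qquad Z=R_0(X)=W^\top X. \tag{1}$$
The matrix $W\in\mathbb R^{d\times r}$ has orthonormal columns. The law of $(Z,Y)$ is called the link. The goal is to estimate the projection $WW^\top$.

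### 2.2 Source representations

The sources are measurable maps $R_s:\mathbb R^d\to\mathbb R^{p_s}$, $s=1,\dots,S$, which can be evaluated at any input. If they were fitted on source data, we condition on those data. A pooled representation $R_c$ is the case $S=1$.

Let $\mathbb V$ be the squared distance covariance (Székely, Rizzo and Bakirov, 2007), and let $\varrho(\xi,\xi')=\mathbb V(\xi,\xi')/\{\mathbb V(\xi,\xi)\mathbb V(\xi',\xi')\}^{1/2}$. Let $V_s\subset\mathbb R^r$ be a subspace with orthogonal projection $P_s$. We say that source $s$ *covers $V_s$ with strength* $\rho_s\in[0,1]$ if
$$R_s(X)\perp\!\!\!\perp Z\mid P_sZ,\qquad \varrho\big(R_s(X),v^\top Z\big)\ge\rho_s\quad\text{for all unit }v\in V_s. \tag{2}$$
The first condition is void when $V_s=\mathbb R^r$. We add a fictitious source with $V_0=\mathbb R^r$ and $\rho_0=d^{-1/2}$, and put $\Omega=\sum_{s=0}^S\rho_sP_s$.

### 2.3 The transfer index

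Let $H_j=(-1)^j\nabla^j\phi/(\sqrt{j!}\,\phi)$ be the normalized Hermite tensor, where $\phi$ is the standard Gaussian density. For a proper subspace $U\subsetneq\mathbb R^r$, write $Q=I-P_U$ and
$$\xi_j^U=Q^{\otimes j}\,\mathbb E[H_j(Z)\mid Y,P_UZ].$$
These tensors were introduced by Damian, Lee and Bruna (2025). They describe the signal that remains once $U$ has been learned.

A *word* is a sequence $\alpha=(s_1,\dots,s_m)$ in $\{0,\dots,S\}$, with weight $\rho^\alpha=\rho_{s_1}\cdots\rho_{s_m}$. A nonempty word *unlocks* $U$ if
$$(I\otimes I\otimes P_{s_1}\otimes\cdots\otimes P_{s_m})\,\xi^U_{m+2}$$
is not almost surely zero. The empty word has weight one, and it unlocks $U$ if $\xi_1^U$ or $\xi_2^U$ is not almost surely zero. The *transfer index* is
$$\sigma=\min_{U\subsetneq\mathbb R^r}\sigma(U),\qquad \sigma(U)=\max\{\rho^\alpha:\alpha\text{ unlocks }U\}. \tag{3}$$
Lemma A.1 shows that both extrema are attained. The maximum selects the best use of the sources at a given stage of learning, and the minimum selects the hardest stage.

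## 3 Estimation method

### 3.1 Preliminaries

In matrix products, a tensor of order $l$ is unfolded as a $d\times d^{l-1}$ matrix. We write $\operatorname{Sym}M=(M+M^\top)/2$, and $M_+$ for the positive part of a symmetric matrix.

For $0\preceq A\prec I$, let $\Sigma=(I-A^2)^{-1}$ and
$$\begin{aligned}
\mu_A(x,x')&=(\det\Sigma)^{1/2}\exp\{x^\top\Sigma Ax'-\tfrac12x^\top\Sigma A^2x-\tfrac12x'^\top\Sigma A^2x'\},\\
J_A(x,x')&=\Sigma(x-Ax')(x'-Ax)^\top\Sigma+\Sigma A,\qquad \Psi_A=\mu_AJ_A.
\end{aligned}$$
Here $\mu_A$ is the density of two standard Gaussian vectors with cross-covariance $A$, relative to an independent pair.

For a map $R$, let $k_R(x,x')$ be $-\|R(x)-R(x')\|$, centered in each argument under $N(0,I_d)$. If $X'$ is an independent copy of $X$, then $\mathbb V(R(X),R(X))=\mathbb E\,k_R(X,X')^2$. Define
$$g_l(x')=\mathbb E[k_R(X,x')H_l(X)],\quad B_R=\sum_{l\ge1}\mathbb E[g_l(X')g_l(X')^\top],\quad A_R=\Big(\frac{B_R}{\operatorname{tr}B_R}\Big)^{1/2}. \tag{4}$$

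### 3.2 Linearizing the source representations

Put $t_0=1-1/d$ and
$$\Delta_R(x;a,b,c)=\|R(x)-R(a)\|-\|R(x)-R(b)\|-\|R(c)-R(a)\|+\|R(c)-R(b)\|.$$
Draw $t$ uniformly from $[0,t_0]$, then standard Gaussian vectors $(X,X_t)$ with cross-covariance $tI$. Draw five further independent standard Gaussian vectors $a_1,\dots,a_5$. Let $\widehat B_s$ be the average of $\lceil\kappa d^7\rceil$ independent copies of
$$t_0\,\Delta_{R_s}(X;a_1,a_2,a_3)\,\Delta_{R_s}(X_t;a_1,a_4,a_5)\,\operatorname{Sym}J_{tI}(X,X_t), \tag{5}$$
where $\kappa$ is given in Assumption 2 below. With the convention $0/0=0$, set
$$\widehat A_s=\Big(\frac{(\widehat B_s)_+}{\operatorname{tr}(\widehat B_s)_+}+\frac Id\Big)^{1/2},\qquad A_0=\frac{d^{-1/2}I+\sum_{s=1}^S\widehat A_s}{4\sqrt2\,(S+1)}. \tag{6}$$
Then $\|A_0\|_F\le1/4$. Estimating smoothed gradient matrices from queries is an idea of Diakonikolas et al. (2023a), who query the target labels. Here only the sources are queried.

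### 3.3 Enhancing the representation with target data

For two disjoint target batches $\{(X_i,Y_i)\}$ and $\{(X_j',Y_j')\}$ of size $m$, let
$$\widehat G(A)=\operatorname{Sym}\frac1{m^2}\sum_{i,j}e^{-\|Y_i-Y_j'\|}\,\Psi_A(X_i,X_j').$$
This is a reweighted form of the Hermite $U$-statistic of Damian, Lee and Bruna (2025). We update the weight $A$ repeatedly, in the spirit of Hristache et al. (2001) and Radhakrishnan et al. (2024).

**Algorithm 1.** The inputs are the sources, the target sample, and $r,\kappa,\delta,T$.

*Step I.* Compute $A_0$ from (6).

*Step II.* Put $m=\lfloor n/(4T)\rfloor$, $\theta=\delta m/(dT)$ and $f(N)=N(I+N)^{-1}$. For $i=0,\dots,T-1$, use two fresh batches of size $m$ to compute
$$N_i=\theta\,\widehat G(A_i)_++I/d,\qquad A_{i+1}=A_0+\frac{f(N_i)}{4\|f(N_i)\|_F}.$$

*Output.* Compute $\widehat G(A_T)$ from two fresh batches of size $\lfloor n/4\rfloor$. Return the projection $\widehat P$ onto its top $r$ eigenvectors.

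The algorithm uses $O(S\kappa d^7)$ source evaluations. Step II and the output take $O(n^2d^2+Td^3)$ operations.

## 4 Theoretical Guarantees

**Assumption 1.** Model (1) holds, and the link does not change with $d$. No proper subspace $U$ satisfies $Y\perp\!\!\!\perp Z\mid P_UZ$.

**Assumption 2.** Condition (2) holds, with $S$ and $V_1,\dots,V_S$ fixed. Each $R_s(X)$ is nondegenerate, and $\mathbb E\|R_s(X)-R_s(X')\|^4\le\kappa\,\mathbb V(R_s(X),R_s(X))^2<\infty$.

No smoothness is required of the link or the sources. The quantities $R_s,p_s,\rho_s,\kappa$ may vary with $d$, and $\kappa$ affects only the running time. If $R_s(X)\sim N(0,I_p)$, as in TESR, one can take $\kappa=O(p^2)$. Throughout, $c,C>0$ depend only on the link and $V_1,\dots,V_S$.

We first compare a nonlinear representation with its linearization.

**Theorem 1 (Linear domination).** *Let $R(X)$ be integrable and nondegenerate. Then $\|A_R\|_F=1$. For every unit vector $w$ and every integrable nondegenerate $\widetilde Y$ with $\widetilde Y\perp\!\!\!\perp X\mid w^\top X$,*
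$$\varrho\big(R(X),\widetilde Y\big)\le w^\top A_Rw.$$

The right side is the alignment of $A_R^{1/2}X$ and $w^\top X$ under linear kernels, also called the RV coefficient. The same matrix serves every $w$ and every link, with constant one. The proof applies unchanged to centered kernel alignment (Cortes, Mohri and Rostamizadeh, 2012) with any square-integrable kernels.

**Lemma 4.1 (Result of Step I).** *Under Assumption 2, $W^\top A_0W\succeq c\,\Omega$ with probability at least $1-48S/d$.*

We now state the main result.

**Theorem 2 (Convergence on the target domain).** *Let Assumptions 1 and 2 hold, with $d\ge C$ and $\delta\in(0,1)$. Take $T=\lceil r\log_2d\rceil$, or any integer $T\ge C\log\{1+1/\lambda_{\min}(\Omega)\}$. If*
$$n\ge\frac{CT^2}{\delta}\cdot\frac d\sigma,$$
*then, with probability at least $1-C(\delta+1/d)$,*
$$\|\widehat P-WW^\top\|_F\le C\sqrt{d/(\delta n)}.$$

**Remark 1.** Suppose that $r=1$, $Y$ is integrable, and the law of $Y$ given $Z=z$ is Lipschitz in $z$ for the 1-Wasserstein distance. Then Lemma 4.1 and Theorem 2 also hold with $\rho_s=\varrho(R_s(X),Y)$. This quantity can be estimated from the target sample.

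For the lower bound we use the statistical query model (Kearns, 1998). An algorithm adaptively chooses functions $\psi$ with $|\psi|\le1$ and receives $\mathbb E\psi(X,Y)$ up to an adversarial error $\tau$. As usual, $\tau^{-2}$ plays the role of the sample size.

**Theorem 3 (Lower bounds).** *Fix any link satisfying Assumption 1 and any $V_1,\dots,V_S$. Let $\rho_1,\dots,\rho_S\le c$ and $d\ge C$. There are linear sources with $R_s(X)\sim N(0,I_r)$ such that each statement below holds for some distribution on the matrices $W$ satisfying (2). The algorithm knows the link and the sources, and outputs a rank-$r$ projection $\widehat P$.*

*(i) Suppose it makes $q\le e^{\sqrt d}$ statistical queries with tolerance*
$$\tau^{-2}\le\frac{d}{\sigma\log^C(dq)}.$$
*Then the queries can be answered so that $\|\widehat P-WW^\top\|_{\rm op}\ge1/2$ with probability at least $1-C/d$.*

*(ii) If the mutual information $I(Z;Y)$ is finite, every estimator based on $n\le cd$ observations has this error with probability at least $1/2$.*

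The restriction $\rho_s\le c$ excludes sources that reveal $W$ exactly. Multiplying the strengths by a constant changes $\sigma$ only by a constant factor.

To compare with estimation from the target alone, let $k(U)=\min\{j\ge1:\xi_j^U\ne0\}$ and $k=\max_Uk(U)$. This is the generative leap exponent (Appendix A.2). For one source covering $\mathbb R^r$ with strength $\rho$, formula (3) gives
$$\boxed{\ \frac d\sigma=d\,\max(\rho,d^{-1/2})^{-(k-2)_+}.\ } \tag{7}$$
For $k\ge3$ there are three regimes.

- If $\rho\le d^{-1/2}$, the sample size is the target-only value $d^{k/2}$.
- Above this threshold, transfer divides the sample size by $(\rho\sqrt d)^{k-2}$.
- If $\rho$ is any positive constant, $T$ can be constant, and $O(d)$ observations suffice for every link.

Dependence alone therefore does not guarantee a gain. The representation $R(X)=X$ is even sufficient for the target, but it carries no information about $W$. Accordingly, rotation invariance gives $A_R=d^{-1/2}I$.

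## 5 Examples

### 5.1 Example 1: Gains from different sources multiply

Let $Y=\operatorname{sign}(Z_1\cdots Z_r)$ with $r\ge3$. Let source $s$ cover the $s$th coordinate axis, with $\rho_1\ge\dots\ge\rho_r\ge d^{-1/2}$. Then
$$d/\sigma=d/(\rho_1\cdots\rho_{r-2}).$$

To see this, first take $U=\{0\}$. Every nonzero entry of $\xi_j^U$ involves all $r$ coordinates, so $\sigma(U)\le\rho_1\cdots\rho_{r-2}$.

For a general $U$, choose $u\in U^\perp$ with $u_l\ne0$ and $l$ as large as possible. Then $e_i\in U$ for $i>l$. The tensor $\mathbb E[YH_r(Z)]$ is nonzero at $(u,(e_i)_{i\ne l})$. Splitting each $e_i$ along $U\oplus U^\perp$ gives a set $\mathcal I\subset\{1,\dots,l-1\}$ such that $\xi^U_{|\mathcal I|+1}$ is nonzero at $(u,(e_i)_{i\in\mathcal I})$. Deleting the largest element of $\mathcal I$, if there is one, leaves an unlocking word with distinct letters in $\{1,\dots,r-2\}$. Hence $\sigma(U)\ge\rho_1\cdots\rho_{r-2}$.

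### 5.2 Example 2: A source cannot be used only as a frozen feature

TESR evaluates the source at the observed covariates, whereas Step I evaluates it at correlated synthetic pairs. This difference can change the exponent.

Let $r=1$, let $Y$ take finitely many values, and suppose $k\ge3$. Lyapunov's convexity theorem gives a Borel set $B$ with
$$\mathbb E\big[\{1_B(Z)-\tfrac12\}H_j(Z)1\{Y=y\}\big]=0\quad\text{for all }y\text{ and }0\le j<k.$$
The source $R(X)=1_B(Z)$ is independent of $Y$. Yet $\varrho(R(X),Z)$ is a positive constant, so Algorithm 1 needs only $O(d)$ target observations.

On the other hand, the response $(Y,R(X))$ still has exponent $k$. Apply Theorem 3 to it with $S=0$. A method restricted to polynomially many statistical queries about $(X,R(X),Y)$ then needs $\tau^{-2}\ge d^{k/2}/\log^Cd$.

## 6 Conclusion and Discussion

For Gaussian multi-index targets, distance correlation determines the guaranteed value of a source representation, up to logarithms. The gain is computational. Order $d$ observations remain necessary with a source, and for one index about that many already suffice without a source if computation is unlimited (Damian et al., 2024).

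The results have three limitations. The covariates are Gaussian and $R_0$ is linear. The matching lower bound holds in the statistical query model. It is also a worst case over sources of given strengths, so a particular source may be more useful than (3) predicts. It remains open whether gradient-based fine-tuning attains (7).

# Appendix

## A Additional technical details

### A.1 Hermite expansions

Every $g\in L^2(N(0,I_d))$ has an orthogonal expansion $g=\sum_l\langle g_l,H_l\rangle$, with $g_l=\mathbb E[gH_l]$ and $\|g\|^2=\sum_l\|g_l\|^2$. For every tensor $a$,
$$\mathbb E\langle a,H_l\rangle^2\le\|a\|^2,\qquad \mathbb E\|H_l\|^2=\binom{d+l-1}{l},\qquad \mathbb E[H_l(X)\mid Z]=W^{\otimes l}H_l(Z).$$

Mehler's formula reads $\mu_A(x,x')=\sum_l\langle H_l(x),A^{\otimes l}H_l(x')\rangle$. Direct differentiation gives $\Psi_A=(x-\nabla_x)(x'-\nabla_{x'})^\top\mu_A$. Since $(x-\nabla)\otimes H_l=\sqrt{l+1}\,H_{l+1}$, we obtain, in $L^2$,
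$$\Psi_A(x,x')=\sum_{l\ge1}l\,H_l(x)A^{\otimes(l-1)}H_l(x')^\top. \tag{A.1}$$

### A.2 Properties of the transfer index

Let $\chi$ be a feature map into a Hilbert space $\mathcal H$ with $\langle\chi(y),\chi(y')\rangle=e^{-\|y-y'\|}$. This kernel has a positive Fourier transform, so $\nu\mapsto\int\chi\,d\nu$ is injective on finite signed measures. Put $\zeta_l=\mathbb E[\chi(Y)\otimes H_l(Z)]$. For $\alpha=(s_1,\dots,s_m)$ and $p\ge0$, define
$$\begin{aligned}
h_{\alpha,p}(U)={}&\big\langle\zeta_{m+2+p},\big(Q\otimes Q\otimes QP_{s_1}Q\otimes\cdots\otimes QP_{s_m}Q\otimes P_U^{\otimes p}\big)\zeta_{m+2+p}\big\rangle\\
&+1\{m=0\}\big\langle\zeta_{1+p},(Q\otimes P_U^{\otimes p})\zeta_{1+p}\big\rangle.
\end{aligned}$$

Call an unlocking word *minimal* if no proper sub-multiset of it unlocks $U$. By Dickson's lemma, each $U$ has finitely many minimal words. As $\rho_s\le1$, these words determine $\sigma(U)$.

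**Lemma A.1.** *(i) A word $\alpha$ unlocks $U$ if and only if $h_{\alpha,p}(U)>0$ for some $p$. Every proper $U$ is unlocked by a word of zeros, possibly empty.*

*(ii) There are finitely many proper subspaces $U_i$ and an integer $L$, independent of $d$ and the strengths, such that the minimal words of each $U_i$ have length at most $L$ and $\sigma=\min_i\sigma(U_i)\ge d^{-L/2}$. Moreover, every proper $U$ admits $\alpha,p$ with*
$$|\alpha|,p\le L,\qquad\rho^\alpha\ge\sigma,\qquad h_{\alpha,p}(U)\ge c.$$

*Proof.* (i) Let $h$ be $H_j(Z)$ evaluated at $j$ vectors of $U^\perp$. Evaluating $H_{j+p}(Z)$ at these vectors and at $p$ vectors of $U$ gives a nonzero multiple of $h$ times the corresponding Hermite polynomial of $P_UZ$. By injectivity of the embedding and density of polynomials, all these products have zero expectation against $\chi(Y)$ exactly when $\mathbb E[h\mid Y,P_UZ]=0$. This proves the equivalence.

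If all $\xi_j^U$ with $j\ge1$ vanished, then $QZ$ would have Gaussian moments given $(Y,P_UZ)$. It would then be independent of this pair, contrary to Assumption 1.

(ii) The functions $h_{\alpha,p}$ are continuous. Hence each $U'$ has a neighborhood on which, for every minimal word $\alpha$ of $U'$, some $h_{\alpha,p}$ is bounded away from zero. The proper subspaces form a compact set, so finitely many such neighborhoods cover it. Let $U_i$ be their centers. For $U$ in the $i$th neighborhood, part (i) gives $\sigma(U)\ge\sigma(U_i)$, and we take for $\alpha$ the heaviest minimal word of $U_i$. Each $U_i$ has a minimal word of zeros, so $\sigma\ge d^{-L/2}$. ∎

Damian, Lee and Bruna (2025) define their exponent as $\max_ik(F_i)$ over the proper members of a flag. Here $F_0=\{0\}$, and $F_{i+1}$ adds to $F_i$ the span of $\xi^{F_i}_{k(F_i)}$. Given a proper $U$, take the last $F_i$ contained in $U$. That tensor has a nonzero contraction with some vector of $U^\perp$. Splitting its other arguments along $U\oplus U^\perp$ gives $k(U)\le k(F_i)$. Their exponent therefore equals $\max_Uk(U)$.

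## B Additional theoretical results and proofs

For operators on $L^2(N(0,I_d))$, norms and inner products are Hilbert–Schmidt.

### B.1 Proof of Theorem 1

For $u\in\mathbb R^d$, define the Gaussian Riesz transform
$$D_ug=\sum_{l\ge1}\langle g_l[u],H_{l-1}\rangle,$$
where $g_l[u]$ contracts one argument of $g_l$ with $u$. Write $D_a=D_{e_a}$. Then $\sum_aD_a^*D_a$ is the projection onto mean-zero functions.

For a subspace $\mathcal E$, let $\Pi_{\mathcal E}$ be conditional expectation given $P_{\mathcal E}X$. It sends $g_l$ to $P_{\mathcal E}^{\otimes l}g_l$, so
$$D_u\Pi_{\mathcal E}=\Pi_{\mathcal E}D_{P_{\mathcal E}u}=D_{P_{\mathcal E}u}\Pi_{\mathcal E}. \tag{B.1}$$
We write $\Pi_w$ when $\mathcal E$ is spanned by $w$.

**Lemma B.1.** *Let $K$ be a self-adjoint Hilbert–Schmidt operator with $K1=0$, and let $B(K)_{ab}=\langle D_aK,D_bK\rangle$. Then $\operatorname{tr}B(K)=\|K\|^2$. For all $u$ and all unit $w$,*
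$$\|D_uKD_u^*\|\le u^\top B(K)^{1/2}u,\qquad\|\Pi_wK\Pi_w\|\le w^\top B(K)^{1/2}w.$$

*Proof.* The trace identity follows from the formula for $\sum_aD_a^*D_a$. Let $K_0$ be self-adjoint with $\|K_0\|=1$, and define the symmetric matrix $M_{ab}=\langle D_aKD_b^*,K_0\rangle$. For every $v$,
$$\|Mv\|^2=\sum_b\langle D_vKD_b^*,K_0\rangle^2\le\sum_b\|D_vKD_b^*\|^2=\|D_vK\|^2=v^\top B(K)v.$$
Thus $M^2\preceq B(K)$. The square root is operator monotone, so $M\preceq(M^2)^{1/2}\preceq B(K)^{1/2}$. Maximizing $u^\top Mu=\langle D_uKD_u^*,K_0\rangle$ over $K_0$ gives the first inequality.

The operator $D_w$ is an isometry on mean-zero functions of $w^\top X$. By (B.1),
$$\|\Pi_wK\Pi_w\|=\|D_w\Pi_wK\Pi_wD_w^*\|=\|\Pi_wD_wKD_w^*\Pi_w\|\le\|D_wKD_w^*\|.\qquad∎$$

Now let $K$ have kernel $k_R$, so that $B(K)=B_R$. Let $K_Y$ have as its kernel the conditional expectation, given $(X,X')$, of the centered negative distance kernel of $\widetilde Y$. Then $K_Y=\Pi_wK_Y\Pi_w$ and $\|K_Y\|^2\le\mathbb V(\widetilde Y,\widetilde Y)$. Therefore
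$$\mathbb V(R(X),\widetilde Y)=\langle K,K_Y\rangle\le\|\Pi_wK\Pi_w\|\,\mathbb V(\widetilde Y,\widetilde Y)^{1/2}.$$
Apply Lemma B.1 and divide by $\|K\|\,\mathbb V(\widetilde Y,\widetilde Y)^{1/2}$. ∎

### B.2 Proof of Lemma 4.1

Fix $s$, and let $K$ have kernel $k_{R_s}$. Let $O$ multiply the Hermite component of degree $l$ by $t_0^{l/2}$. It commutes with every $\Pi_{\mathcal E}$. Put $K'=OKO$.

*Monte Carlo error.* Averaging $\Delta_R(x;a,b,c)$ over $b,c$ gives $-k_R(x,a)$. By (A.1), the mean of (5) is
$$B=\int_0^{t_0}\sum_ll\,t^{l-1}\mathbb E[g_lg_l^\top]\,dt=\sum_lt_0^l\,\mathbb E[g_lg_l^\top].$$
Thus $u^\top Bu=\|D_uOK\|^2$. It follows that $B\succeq B(K')$ and $\operatorname{tr}B\le\|K\|^2$.

Given $t$, the matrix $(1-t^2)J_{tI}(X,X_t)$ is a centered outer product of two standard Gaussian vectors. Hence $\mathbb E\|J_{tI}\|_F^2\le3d^4$. Also, $|\Delta_R(x;a,b,c)|\le2\|R(a)-R(b)\|$, a bound that does not involve $x$. The second moment of (5) is therefore at most $48\kappa d^4\|K\|^4$.

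By Chebyshev's inequality, $\|\widehat B_s-B\|_F\le\|K\|^2/d$ with probability at least $1-48/d$. On this event, $\operatorname{tr}(\widehat B_s)_+\le2\|K\|^2$ and $(\widehat B_s)_++\|K\|^2I/d\succeq B$. Consequently
$$\widehat A_s\succeq B(K')^{1/2}/(\sqrt2\,\|K\|). \tag{B.2}$$

*Coverage.* Let $\Pi$ and $\Pi'$ be conditional expectation given $Z$ and $P_sZ$, respectively. The range of $K$ consists of functions of $R_s(X)$, so (2) gives $\Pi K'\Pi=\Pi'K'\Pi'$. Take $u\in\mathbb R^r$ with $v=P_su\ne0$, and put $w=Wv/\|v\|$. By (B.1),
$$\Pi D_{Wu}K'D_{Wu}^*\Pi=\|v\|^2D_w\Pi'K'\Pi'D_w^*.$$
Multiplying by $\Pi_w$ on both sides and using Lemma B.1 gives
$$(Wu)^\top B(K')^{1/2}Wu\ge\|v\|^2\,\|\Pi_wK'\Pi_w\|. \tag{B.3}$$

*Smoothing error.* Let $K_w$ be the operator whose kernel $\ell(w^\top x,w^\top x')$ is the centered negative distance kernel of $w^\top X$. Its norm is an absolute constant, and $\ell$ is 2-Lipschitz in each argument. Let $\ell_j$ be the Hermite component of $\ell$ of total degree $j$. Then
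$$\|K_w-OK_wO\|^2=\sum_j(1-t_0^{j/2})^2\|\ell_j\|^2\le\frac1d\sum_jj\|\ell_j\|^2=\frac{\mathbb E\|\nabla\ell\|^2}{d}\le\frac8d.$$
Hence
$$\rho_s\|K\|\|K_w\|\le\langle K,K_w\rangle\le\|\Pi_wK'\Pi_w\|\|K_w\|+\|K\|\sqrt{8/d}.$$
With (B.2) and (B.3), this gives $\sqrt2\,W^\top\widehat A_sW\succeq(\rho_s-Cd^{-1/2})P_s$. We also have $\widehat A_s\succeq d^{-1/2}I$. A convex combination of the two bounds yields $W^\top\widehat A_sW\succeq c\rho_sP_s$. Summing over $s$ proves the lemma. ∎

For Remark 1, replace $K_w$ by the operator $K_Y$ of Section B.1. Its kernel is Lipschitz under the stated condition.

For the claim about $\kappa$, let $R,R'$ be independent $N(0,I_p)$ vectors with $p\ge2$. Retaining the terms of degree $(1,1)$ and integrating by parts gives $\mathbb V(R,R)\ge p\{(1-1/p)\mathbb E\|R-R'\|^{-1}\}^2\ge1/8$. Also $\mathbb E\|R-R'\|^4\le12p^2$.

### B.3 Proof of Theorem 2

For an $r\times r$ matrix $0\preceq\Gamma\preceq I/2$, put
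$$G(\Gamma)=\sum_{l\ge1}l\,\zeta_l\Gamma^{\otimes(l-1)}\zeta_l^\top,$$
where the $\mathcal H$ factors are also contracted. Both $G$ and $f$ are monotone for $\preceq$. Every iterate of the algorithm satisfies $A_i\succeq0$ and $\|A_i\|_F\le1/2$.

#### B.3.1 The stochastic error

Condition on an iterate $A$, and write $G=G(W^\top AW)$. Define an operator $\Phi=\Phi(X,Y)$ from a Hilbert space into $\mathbb R^d$ by
$$\Phi^\top u=\bigoplus_{l\ge1}\sqrt l\;\chi(Y)\otimes(A^{1/2})^{\otimes(l-1)}H_l(X)^\top u.$$
For an independent copy $\Phi'$, (A.1) gives $\Phi\Phi'^\top=e^{-\|Y-Y'\|}\Psi_A(X,X')$. The mean $M=\mathbb E\Phi$ satisfies $MM^\top=WGW^\top$. For unit vectors $u,v,z$, Hermite orthogonality and $\|\chi\|=1$ give
$$\mathbb E(u^\top\Phi z)^2\le\max_ll\|A\|_{\rm op}^{l-1}\le1,\qquad\mathbb E(u^\top\Phi\Phi'^\top v)^2\le\sum_ll^2\|A\|_F^{2(l-1)}\le3. \tag{B.4}$$
In particular, $\|M\|_{\rm op}\le1$.

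Let $M+E_1$ and $M+E_2$ be the two batch averages of $\Phi$. Let $\bar E$ be $(E_1+E_2)/2$ composed with the projection onto the row space of $M$, which has dimension at most $r$. Then
$$\widehat G=(M+\bar E)(M+\bar E)^\top-\bar E\bar E^\top+\operatorname{Sym}(E_1E_2^\top). \tag{B.5}$$
The $m^2$ centered terms of $E_1E_2^\top$ are uncorrelated. Thus (B.4) yields
$$\mathbb E\|\bar E\|_F^2\le rd/m,\qquad\mathbb E\|E_1E_2^\top\|_F^2\le3d^2/m^2. \tag{B.6}$$
The same bounds hold for $W^\top\bar E$ and $W^\top E_1E_2^\top W$, with $r$ in place of $d$.

**Lemma B.2.** *Let $b=1/(16\sqrt{r+1})$. With conditional probability at least $1-C\delta/T$,*
$$W^\top A_{i+1}W\succeq W^\top A_0W+b\,f\big(\theta G(W^\top A_iW)\big).$$

*Proof.* By (B.6) and Markov's inequality, with this probability
$$\theta\big(\|\bar E\|_F^2+\|E_1E_2^\top\|_F\big)\le\tfrac14,\qquad\theta\big(\|W^\top\bar E\|_F^2+\|W^\top E_1E_2^\top W\|_F\big)\le\tfrac1{2d}.$$
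Write $N=N_i$. We have $(M+\bar E)(M+\bar E)^\top\succeq MM^\top/2-\bar E\bar E^\top$. So (B.5) and the second bound give $W^\top NW\succeq\theta G/2$.

By (B.5) and the first bound, $\theta\widehat G$ is within Frobenius distance $1/4$ of the positive semidefinite cone. Hence $\theta\|\widehat G_+-\widehat G\|_F\le1/4$. Let $P_\perp=I-WW^\top$. Since $P_\perp M=0$, we also have $\theta\|P_\perp\widehat GP_\perp\|_F\le1/4$. For $d\ge4$ it follows that $\|P_\perp NP_\perp\|_F\le1$. Eigenvalue interlacing and $f(x)\le\min(x,1)$ give $\|f(N)\|_F^2\le r+1$.

Finally, we use the identity $x^\top f(N)x=\min_y\{y^\top Ny+\|x-y\|^2\}$. For $y=Wa+P_\perp y$,
$$a^\top W^\top NWa+\|u-a\|^2\le2y^\top Ny+2\|P_\perp y\|^2+\|u-a\|^2\le2\{y^\top Ny+\|Wu-y\|^2\}.$$
Therefore $W^\top f(N)W\succeq\frac12f(W^\top NW)\succeq\frac14f(\theta G)$, and the lemma follows. ∎

#### B.3.2 The population recursion

Assume the events of Lemma 4.1 and of Lemma B.2 for all $i<T$. Define
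$$\Gamma_0=c\,\Omega,\qquad\Gamma_{i+1}=\Gamma_0+bf(\theta G(\Gamma_i)).$$
By monotonicity, the sequence $\Gamma_i$ increases, and $\Gamma_i\preceq W^\top A_iW\preceq I/2$.

The choice of $T$ gives $\det\Gamma_T/\det\Gamma_0\le2^T$, so some $i<T$ has $\det\Gamma_{i+1}\le2\det\Gamma_i$. All eigenvalues of $\Gamma_i^{-1}\Gamma_{i+1}$ are at least one, and hence $\Gamma_{i+1}\preceq2\Gamma_i$.

Write $\Gamma=\Gamma_i$ and $G=G(\Gamma)$. Let $U$ be spanned by the eigenvectors of $\theta G$ with eigenvalue at least one. Since $f(x)\ge\min(x,1)/2$,
$$P_U+\theta\,QGQ\preceq(4/b)\,\Gamma. \tag{B.7}$$

We claim that $U=\mathbb R^r$. Suppose not. Put $\Lambda=Q\Gamma Q$, and let $\Lambda^{-1}$ be its inverse on $U^\perp$, extended by zero. Compressing (B.7) to $U^\perp$ gives
$$\theta\operatorname{tr}(\Lambda^{-1}G)=\theta\sum_ll\,\big\langle\zeta_l,(\Lambda^{-1}\otimes\Gamma^{\otimes(l-1)})\zeta_l\big\rangle\le C. \tag{B.8}$$
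By (B.7) again, $x^\top\Lambda x\le2x^\top\Gamma x+2\|P_Ux\|^2\le Cx^\top\Gamma x$. Since $\Lambda\succeq cQ\Omega Q$, we have
$$\Gamma\succeq c\Lambda,\qquad\Gamma\succeq c\rho_sQP_sQ,\qquad\Gamma\succeq cP_U.$$

Take $\alpha,p$ from Lemma A.1(ii), and consider the term $l=|\alpha|+2+p$ of (B.8). Apply the first bound to one factor $\Gamma$, the second to $|\alpha|$ factors, and the third to the remaining $p$ factors. The first two factors are now $\Lambda^{-1}\otimes\Lambda$. As $\zeta_l$ is symmetric, they may be replaced by
$$\tfrac12(\Lambda^{-1}\otimes\Lambda+\Lambda\otimes\Lambda^{-1})\succeq Q\otimes Q.$$
If $\alpha$ is empty, also use the term $l=1+p$ together with $\Lambda^{-1}\succeq Q$. We obtain
$$\operatorname{tr}(\Lambda^{-1}G)\ge c\rho^\alpha h_{\alpha,p}(U)\ge c\sigma.$$
So $\theta\sigma\le C$. This contradicts the lower bound on $n$ when its constant is large, because $\theta\ge\delta n/(8dT^2)$. The claim follows, and (B.7) gives $W^\top A_TW\succeq(b/4)I$.

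#### B.3.3 The final estimator

For a unit vector $u$, Lemma A.1(i) with $U=u^\perp$ shows that $\zeta_l[u]\ne0$ for some $l$. Hence $G(W^\top A_TW)\succeq G(bI/4)\succeq cI$. For the last two batches, (B.5) and (B.6) give
$$\mathbb E\big\|\widehat G(A_T)-WG(W^\top A_TW)W^\top\big\|_F^2\le Cd/n.$$
Markov's inequality and the Davis–Kahan theorem complete the proof. ∎

### B.4 Proof of Theorem 3

We use the average-correlation argument of Feldman et al. (2017). As in Diakonikolas et al. (2023b), no finite $\chi^2$ divergence is assumed.

#### B.4.1 Construction

Choose $U$ among the subspaces of Lemma A.1(ii) with $\sigma(U)=\sigma$, and write $\xi_j=\xi_j^U$. Let $R_s(x)$ be the $s$th block of $r$ coordinates of $x$, and let $\mathcal E_0$ be the span of these $rS$ coordinates. Put $a_s^2=C_1\rho_s$. We take the constant $c$ of the theorem small enough that $a_s^2\le1/\{8(S+1)\}$. Then $\Omega'=\sum_{s\ge1}a_s^2P_s\preceq I/8$.

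Fix $W_1$ with orthonormal columns whose $s$th block of rows is $a_sP_s$. Let $\mathcal E=\mathcal E_0+W_1U$. Set $W=gW_1$, where $g$ fixes $\mathcal E$ pointwise and is Haar distributed on the orthogonal group of $\mathcal E^\perp$.

We check (2). The Gaussian vector $(I-P_s)Z$ is uncorrelated with $(R_s(X),P_sZ)$, which gives the conditional independence. For a unit $v\in V_s$, the joint characteristic function of $(R_s(X),v^\top Z)$ differs from the product of its marginals by
$$e^{-(\|x\|^2+t^2)/2}\big(e^{-a_stv^\top x}-1\big).$$
Integrating its square over $\{tv^\top x<0\}$ against the distance covariance weight gives $\varrho\ge c_ra_s^2$, with $c_r>0$ depending only on $r$. We take $C_1=1/c_r$.

Let $u\in U^\perp$ and $e=e_0+W_1v$, with $e_0\in\mathcal E_0$ and $v\in U$. Then $\langle Wu,e\rangle^2\le(u^\top\Omega'u)\|e_0\|^2$ and $\|e\|^2\ge\frac78\|e_0\|^2$. Hence the deterministic matrix $\Gamma=QW^\top P_{\mathcal E}WQ$ satisfies
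$$\Gamma\preceq2Q\Omega'Q\preceq I/4. \tag{B.9}$$

Let $W_\perp=P_{\mathcal E^\perp}W$, and put $\Delta=W_\perp^\top W_\perp'$ for an independent copy $W'$. On $U^\perp$ we have $\Delta=(I-\Gamma)^{1/2}\Theta(I-\Gamma)^{1/2}$. Here $\Theta$ is an $r'\times r'$ corner of a Haar orthogonal matrix of order $d'$, with $r'=\dim U^\perp$ and $d'=\dim\mathcal E^\perp$. By the Cauchy–Schwarz inequality,
$$1-\|\Gamma+\Delta\|_{\rm op}\ge\tfrac34(1-\|\Theta\|_{\rm op})\ge\tfrac38\det(I-\Theta^\top\Theta).$$
This determinant is Wilks' lambda, a product of independent $\mathrm{Beta}((d'-r'-i+1)/2,\,r'/2)$ variables for $i=1,\dots,r'$. Together with concentration on the sphere, this gives
$$\mathbb E(1-\|\Gamma+\Delta\|_{\rm op})^{-2r}\le C,\qquad\Pr(\|\Delta\|_{\rm op}>\eta)\le Ce^{-cd\eta^2}. \tag{B.10}$$
We take $\eta^2=C_2\log(dq)/d$ with $C_2$ large. For large $d$, we have $d^{-1/2}\le\eta\le1/\{2(S+1)\}$.

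#### B.4.2 Mixtures are close to a fixed distribution

Let $\mathbb P_W$ be the law of $(X,Y)$. Let $\mathbb P_0$ retain the law of $(Y,P_{\mathcal E}X)$ and make the remaining coordinates of $X$ independent standard Gaussians. Define $\mathbb P_*$ in the same way, with $W_1U$ in place of $\mathcal E$. Neither distribution depends on $g$.

Let $\mathcal S$ be a set of values of $g$ with probability at least $1/(dq)$, and let $\mathbb P_{\mathcal S}=\mathbb E[\mathbb P_W\mid\mathcal S]$. Given $(Y,P_{W_1U}X)$, the Hermite moments of the remaining coordinates are $W^{\otimes j}\xi_j$ under $\mathbb P_W$ and $(P_{\mathcal E}W)^{\otimes j}\xi_j$ under $\mathbb P_0$. Parseval's identity gives
$$\Big\|\frac{d\mathbb P_{\mathcal S}-d\mathbb P_0}{d\mathbb P_*}\Big\|_{L^2(\mathbb P_*)}^2=\mathbb E_{\mathcal S\times\mathcal S}\sum_{j\ge1}\mathbb E\big\langle\xi_j,\{(\Gamma+\Delta)^{\otimes j}-\Gamma^{\otimes j}\}\xi_j\big\rangle. \tag{B.11}$$
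The series converges absolutely by (B.10), since $\sum_jt^j\mathbb E\|\xi_j\|^2\le(1-t)^{-r}$. This also shows that the densities exist. Indeed, the conditional laws have exponential moments, so they are determined by their square-summable Hermite moments.

Put $b_1=\mathbb E\|\xi_1\|^2$ and, for $j\ge2$,
$$b_j=\mathbb E\big\langle\xi_j,\{I\otimes I\otimes(\Gamma+\eta I)^{\otimes(j-2)}\}\xi_j\big\rangle.$$
We expand (B.11) in powers of $\Delta$.

*Linear terms.* We have $\mathbb E_{\mathcal S\times\mathcal S}\Delta=\bar W^\top\bar W$, where $\bar W=\mathbb E[W_\perp\mid\mathcal S]$. For unit $x,u$, concentration on the sphere gives $x^\top\bar Wu\le\eta+Cdq\,e^{-cd\eta^2}\le2\eta$. These terms therefore contribute at most $4\eta^2\sum_jjb_j$.

*Higher terms.* On $\{\|\Delta\|_{\rm op}\le\eta\}$, they contribute at most
$$\sum_j\sum_{i\ge2}\binom ji\eta^i\,\mathbb E\big\langle\xi_j,(I^{\otimes i}\otimes\Gamma^{\otimes(j-i)})\xi_j\big\rangle\le\eta^2\sum_jj^2b_j,$$
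because $\binom ji\le\binom j2\binom{j-2}{i-2}$. On the complement they are bounded by $C(1-\|\Gamma+\Delta\|_{\rm op})^{-r}$. By (B.10) and the Cauchy–Schwarz inequality, that event contributes at most $C(dq)^2e^{-cd\eta^2/2}$. This is at most $\sigma/d$ for large $C_2$, since $\sigma\ge d^{-L/2}$.

*Bound on $b_j$.* If $b_1$ or $b_2$ is nonzero, then $\sigma=1$. For $j\ge3$, use (B.9) and expand $(2\Omega'+\eta I)^{\otimes(j-2)}$ into at most $(S+1)^j$ words. The letter $0$ now has weight $\eta$, and a letter $s\ge1$ has weight $2C_1\rho_s$.

Only unlocking words contribute. Each contains a minimal word, which has length at most $L$ and new weight at most $C(\eta\sqrt d)^L\sigma$. Every other letter has weight at most $1/\{2(S+1)\}$. Hence
$$b_j\le C(\eta\sqrt d)^L\,\sigma\,2^{-j}(j+1)^r.$$

Combining the three estimates, (B.11) is at most $C(\sigma/d)\log^{1+L/2}(dq)$. This is less than $\tau^2$ when the exponent in the theorem is large enough.

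#### B.4.3 Conclusion

Fix a query $\psi$. Each of the two sets $\{g:\pm(\mathbb P_W\psi-\mathbb P_0\psi)>\tau\}$ has probability less than $1/(dq)$. Otherwise, taking it as $\mathcal S$ would contradict the bound on (B.11) by the Cauchy–Schwarz inequality.

Let the oracle answer $\mathbb P_0\psi$ whenever this is allowed, and fix the internal randomness of the algorithm. With probability at least $1-2/d$, all answers are of this form, so the output is a fixed projection $\widehat P$.

Take a unit vector $u\in U^\perp$. If $\|\widehat P-WW^\top\|_{\rm op}<1/2$, then $\|\widehat PWu\|>\sqrt3/2$. By (B.9), this forces $\|\widehat PW_\perp u\|>1/4$. For a fixed projection of rank $r$, that event has probability at most $e^{-cd}$. This proves (i).

For (ii), use the same construction with $U=\{0\}$. Since $\mathrm{KL}(\mathbb P_W\,\|\,\mathbb P_X\otimes\mathbb P_Y)=I(Z;Y)$, the sample carries at most $nI(Z;Y)$ information about $W$. Any fixed output succeeds with probability at most $e^{-cd}$. Fano's inequality therefore bounds the success probability by $\{nI(Z;Y)+\log2\}/(cd)$, which is at most $1/2$ when $n/d$ is small and $d$ is large. ∎
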